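\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\def\ep{\varepsilon}
\def\RR{\mathbb{R}}
\def\Wt{\widetilde W}
\def\Xt{\widetilde X}
\def\Zt{\widetilde Z}
\def\Nt{\widetilde N}
\def\yt{\widetilde y}
\def\nt{{\widetilde n}}
\def\ept{\widetilde\varepsilon}
\def\alh{\widehat\alpha}

\title{\bf Robust Linear Mixed Models using Exactly Gaussian Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-1.5cm}
\begin{center}{\large\bf Abstract}\end{center}
Hierarchical $\gamma$-divergence protects a linear mixed model (LMM) against outlying errors and random effects. In doing so it gives up the Gaussian structure that links the two levels, and with bounded cluster sizes it can be inconsistent even for clean data. We ask whether robustness within clusters must destroy this structure, and show that it need not. We construct a transformation of each cluster that resists $k$ arbitrary outliers and whose output follows a Gaussian LMM \emph{exactly}, with the same parameters and the same random effects. The same distribution is recovered in the limit when up to $k$ gross errors are present. We also determine the price of exactness. Under a mild sample size condition, a design admits an equivariant, $k$-resistant and exactly normal estimator with a given covariance if and only if it can resist $k$ outliers at all and the covariance dominates every leave-$k$-out least squares covariance. For $k<n/2$, a normal sample of size $n$ can be turned resistantly into a normal sample of size $n-k$, and no more. As consequences, we obtain robust intervals with exact coverage, and a hierarchical $\gamma$-divergence whose latent bias is controlled relative to the true parameter.

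\section{Introduction}\label{sec:intro}

Much of the convenience of linear mixed models (LMMs) comes from one fact: least squares summaries of a Gaussian cluster are Gaussian, and stay so after a Gaussian random effect is added. This gives a closed-form marginal likelihood, normal conditional distributions for the random effects and, in balanced designs, exact $t$ and $F$ intervals. None of these requires large clusters or many of them.

Least squares summaries cannot withstand outliers, and many robust alternatives are available. Some bound the estimating equations \citep{RW1995,Koller2016} or use heavy-tailed distributions \citep{PLW2001}. Others apply a robust criterion to the marginal distribution of a cluster \citep{CV2006,Lop2022,SGBA2020}, or to pairs of observations so that one outlier does not spoil its whole cluster \citep{AY2016}. Several of these estimators are consistent and highly efficient, but their distribution theory is asymptotic. There is a reason for this. A robust cluster summary, such as the median, is not normal when the cluster is small. Its convolution with the random effects distribution then has a shape that depends on the unknown variance ratio, so that the usual statistics are no longer pivotal.

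The difficulty is particularly visible in the hierarchical $\gamma$-divergence of \citet{SHW2024}. They start from the Gaussian identity that profiling the random effects out of a modified joint likelihood returns the marginal likelihood, and then replace each level by a $\gamma$-divergence \citep{FE2008}. The identity does not survive this replacement, and their robustness theorem is accordingly stated for a pseudo-true parameter. We show in Section~\ref{sec:model} that the estimator can indeed be inconsistent. This leads to the question studied here: \emph{can outlying errors be removed at the first level in such a way that the second level still sees an exactly Gaussian model, and at what cost?}

We answer the first part in the affirmative, by constructing what we call a resistant Gaussian reduction of each cluster. It is equivariant, needs no knowledge of the parameters, and remains bounded when any $k$ observations are replaced. Its output is exactly Gaussian for clean data, and has the same limiting distribution under gross errors. As for the cost, the output cannot carry more information about the mean than is left after any deletion of $k$ observations, and every information matrix obeying this restriction is attainable once the cluster is moderately large. For example, the smallest variance of an exactly normal location estimator that resists $k$ outliers is $\sigma^2/(n-k)$. This is the variance obtained by someone who is told which $k$ observations to discard.

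The closest earlier result is that of \citet{HT1974}, who determined when one normal linear model can be transformed into another. Our theorems extend it to the case in which an unknown set of observations is arbitrary. Linear transformations of this kind have long been used to obtain exact tests \citep{Scheffe1943,KL1987}, and nonlinear maps that preserve normality were studied by \citet{Shepp1964}. Our construction borrows least trimmed squares \citep{Rousseeuw1984}, the backward testing of suspected outliers \citep{Rosner1983}, and the replacement of a residual direction given the sufficient statistics \citep{Langsrud2005}, which \citet{Peterlin2026} recently used for exact checking of LMMs. Our covariance bound rests on the link between breakdown and tail behavior found by \citet{Jureckova1981} and \citet{HJKP1990}. To our knowledge, neither the existence nor the optimal covariance of exactly normal high-breakdown estimators has been established before, even for a location parameter.

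Section~\ref{sec:model} defines the reductions and gives a closed-form example. Section~\ref{sec:est} presents the general algorithm and its use for estimation and inference. Section~\ref{sec:theory} states the existence, optimality and robustness results, and Section~\ref{sec:dis} discusses their limitations. The proofs are in the Supplementary Material.

\section{Linear Mixed Models and Gaussian Reductions}\label{sec:model}

For clusters $i=1,\ldots,m$ of sizes $n_i$, consider the model
\begin{equation}\label{LMM}
y_i=X_i\beta+Z_ib_i+\ep_i,\qquad b_i\sim N(0,R),\qquad \ep_i\sim N(0,\sigma^2I_{n_i}),
\end{equation}
where $b_i\in\RR^q$ and all random effects and errors are independent. Write $\theta=(\beta,\sigma^2,R)$, $N=\sum_in_i$ and $\Sigma_i=Z_iRZ_i^\top+\sigma^2I_{n_i}$. With $\phi$ denoting a normal density and $\gamma>0$, the hierarchical $\gamma$-divergence is
\begin{align*}
D_\gamma(\theta,b)={}&\frac N\gamma\log\Big(\frac1N\sum_{i,j}\phi(y_{ij};x_{ij}^\top\beta+z_{ij}^\top b_i,\sigma^2)^\gamma\Big)
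+\frac m\gamma\log\Big(\frac1m\sum_i\phi(b_i;0,R)^\gamma\Big)\\
&+\frac{1+2\gamma}{2(1+\gamma)}(N\log\sigma^2+m\log\det R)-\frac12\sum_i\log\det\Sigma_i .
\end{align*}
For a random intercept and $n_i=n$, differentiation gives
$$
2R\frac{\partial D_\gamma}{\partial R}=\sum_{i=1}^m\frac{u_ib_i^2}{R}+\frac{m\gamma}{1+\gamma}-\frac{mnR}{\sigma^2+nR},
\qquad u_i=\frac{m\,\phi(b_i;0,R)^\gamma}{\sum_l\phi(b_l;0,R)^\gamma}.
$$
The first term is nonnegative, so every stationary point has $R/\sigma^2\ge\gamma/n$, whatever the data. For fixed $\gamma$, no such point is consistent when the true ratio is smaller. We therefore treat the first level in a different way.

\subsection{Resistant Gaussian reductions}

Consider one cluster and drop the index $i$. Let $W$ be an $n\times d$ matrix whose columns form a basis for the column space of $(X,Z)$. Given $b$, we have $y=W\alpha+\ep$ for some $\alpha\in\RR^d$. For $S\subset\{1,\ldots,n\}$, let $y_{-S}$ and $W_{-S}$ be obtained by deleting the rows in $S$. Fix an integer $1\le k<n$ and a target design $\Wt$ of size $\nt\times d$ and rank $d$. We call a Borel map $\Psi:\RR^n\to\RR^{\nt}$ a \emph{$k$-resistant Gaussian reduction} if it has the following properties.
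\begin{itemize}
\item[(P1)] \emph{Equivariance.} $\Psi(cy+W\alpha)=c\Psi(y)+\Wt\alpha$ for all $y$, $\alpha$ and $c>0$.
\item[(P2)] \emph{Exactness.} If $\ep\sim N(0,I_n)$, then $\Psi(\ep)\sim N(0,I_\nt)$.
\item[(P3)] \emph{Resistance.} For each $y$, $\Psi$ is bounded on the set of vectors that differ from $y$ in at most $k$ entries.
\end{itemize}
Property (P3) says that the replacement breakdown point of \citet{DH1983}, for outliers in the response, exceeds $k/n$. We call the reduction \emph{stable} if gross errors also leave its distribution unchanged in the limit:
\begin{itemize}
\item[(P4)] \emph{Stability.} If $1\le|S|\le k$, $y_{-S}\sim N(0,I)$ and the entries $y_j$, $j\in S$, are nonrandom, then $\Psi(y)\to N(0,I_\nt)$ in distribution as $\min_{j\in S}|y_j|\to\infty$.
\end{itemize}

Suppose that each cluster has such a reduction $\Psi_i$. Define $(\Xt_i,\Zt_i)=\Wt_i(W_i^\top W_i)^{-1}W_i^\top(X_i,Z_i)$. By (P1) and (P2), the reduced responses $\yt_i=\Psi_i(y_i)$ satisfy
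\begin{equation}\label{RLMM}
\yt_i=\Xt_i\beta+\Zt_ib_i+\ept_i,\qquad \ept_i=\Psi_i(\ep_i)\sim N(0,\sigma^2I_{\nt_i}),
\end{equation}
with $\ept_i$ independent of $b_i$. This is a Gaussian LMM with the same $\theta$ and the same realized random effects as \eqref{LMM}.

\subsection{Clusters of size three}\label{sec:three}

A small example shows that the four properties are compatible. For three independent $N(\mu,\sigma^2)$ observations, let
\begin{equation}\label{three}
\widehat\mu=\bar y-\frac{\sum_{j=1}^3(y_j-\bar y)^3}{\sum_{j=1}^3(y_j-\bar y)^2},
\end{equation}
with $0/0=0$. In polar coordinates the residuals are $y_j-\bar y=(2/3)^{1/2}s\cos(\varphi-2\pi j/3)$, and the ratio in \eqref{three} equals $s\cos(3\varphi)/\sqrt6$. Tripling a uniform angle leaves it uniform. Hence $s\cos3\varphi$ is $N(0,\sigma^2)$ and independent of $\bar y$, and $\widehat\mu\sim N(\mu,\sigma^2/2)$ exactly. On the other hand,
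$$
\widehat\mu=c+\frac{4x\delta^2}{x^2+3\delta^2}\qquad\text{when } y=(c+x,\,c+\delta,\,c-\delta).
$$
This is bounded in $x$ and tends to the mean $c$ of the other two observations, whose distribution is again $N(\mu,\sigma^2/2)$. For instance, $y=(100,2,1)$ gives $\widehat\mu\approx1.51$. Thus $\sqrt2\,\widehat\mu$ is a stable $1$-resistant reduction with $\Wt=\sqrt2$.

\section{Robust Estimation and Inference}\label{sec:est}

\subsection{Reduction algorithm}\label{sec:alg}

The general case is governed by the quantities
\begin{gather*}
\kappa=\min_{|S|\le2k}\ \min_{\alpha\ne0}\frac{\|W_{-S}\alpha\|}{\|W\alpha\|},\qquad
G_S=W_{-S}^\top W_{-S}-\Wt^\top\Wt,\\
\rho=\max_{|S|=k}{\rm rank}(G_S),\qquad h=n-k-\nt-\rho .
\end{gather*}
Here $\kappa>0$ means that $2k<n$ and that any $n-2k$ rows of $W$ have rank $d$. We call $h$ the number of \emph{spare} degrees of freedom. Writing $\succeq$ for the positive semidefinite order, assume that
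\begin{equation}\label{cond}
\kappa>0,\qquad G_S\succeq0\ \text{ for all } |S|=k,\qquad h\ge1 .
\end{equation}
For every $|S|\le k$ we define a function $\Gamma_S=(\Psi_S,t_S)$ of $y_{-S}$, with values in $\RR^\nt\times\RR^h$. The part $t_S$ consists of spare residuals against which suspected outliers are tested. We work downward from $|S|=k$, and the final output is $(\Psi,t)=\Gamma_\emptyset$.

If $|S|=k$, choose a $\rho\times d$ matrix $N_S$ with $N_S^\top N_S=G_S$. Stacking $\Wt$, $h$ rows of zeros and $N_S$ gives a matrix with the same size and Gram matrix as $W_{-S}$. It therefore equals $O_SW_{-S}$ for an orthogonal matrix $O_S$. Let $\Gamma_S(y)$ be the first $\nt+h$ entries of $O_Sy_{-S}$.

For smaller sets we need some notation. Let $\alh_S(y)$ be the least squares estimate from $y_{-S}$, and let $Q_S$ be the orthogonal projection of $\RR^n$ onto $\{x:W^\top x=0,\ x_j=0\text{ for }j\in S\}$. Thus $Q_Sy$ is the residual vector of this fit, padded with zeros. Put $M=n-|S|$. For $j\notin S$, write $S+j=S\cup\{j\}$, and let $v_j$ be the $j$th column of $Q_S$ scaled to unit length. There are three operations.

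\emph{Selection.} Let $T$ minimize $\|Q_Ty\|$ over the sets $T\supset S$ of size $k$, and let $r=y-W\alh_T(y)$ be the resulting least trimmed squares residuals. The suspect $J=J(y)$ is the index $j\in T\setminus S$ that maximizes $\min\{|r_j|,|(Q_Sy)_j|\}$. Ties are broken by fixed orderings of the sets and of the indices.

\emph{Inflation.} For $j\notin S$, put $a=v_j^\top y$, $t=t_{S+j}(y)$ and
$$
p_j(y)=F_h\big(\|t\|/\|(a,t)\|\big),
$$
where $F_h$ is the distribution function of the square root of a ${\rm Beta}(h/2,1/2)$ variable, and $p_j=0$ if $t=0$. This is the $p$-value of the two-sided $t$-test of $a$ on $h$ degrees of freedom. If $p_j\le1/M$, rescale $a$ and $t$ by nonnegative factors to obtain the vector $(a',t')$ that has the same length as $(a,t)$ and has $p$-value $Mp_j$. Then set
$$
\Lambda_j(y)=\big(\Psi_{S+j}(y+(a'-a)v_j),\ t'\big).
$$
In words, we move the data until the raw $p$-value equals its Bonferroni adjustment. For $h=1$, this multiplies an angle by $M$.

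\emph{Refill.} Both $J$ and the $p_j$ depend on $y$ only through $u=Q_Sy/\|Q_Sy\|$. On the unit sphere of the range of $Q_S$, with uniform distribution $\omega$, define
$$
\mathcal C_j=\{p_j\le1/M\},\qquad \mathcal A_j=\mathcal C_j\cap\{J=j\},\qquad \mathcal D=\{p_J>1/M\}.
$$
We will see that $\omega(\mathcal C_j)=1/M$, so that $\omega(\mathcal D)=\sum_j\omega(\mathcal C_j\setminus\mathcal A_j)$. Fix a Borel map $\Pi_S$ from $\mathcal D$ to $\{(j,u^*):u^*\in\mathcal C_j\setminus\mathcal A_j\}$ that carries $\omega$ on $\mathcal D$ to the sum of the measures $\omega$ on these $M$ pieces. If $\omega(\mathcal D)=0$, no such map is needed, and we put $\Gamma_S(y)=(\Wt\alh_S(y),0)$ for $u\in\mathcal D$.

\begin{algorithm}[tb]
\caption{Computation of $\Gamma_S(y)$}\label{alg}
\begin{algorithmic}
\If{$|S|=k$}
\State \Return the first $\nt+h$ entries of $O_Sy_{-S}$.
\EndIf
\State Select $J$, compute $\Gamma_{S+J}(y)$ recursively, and find $p_J(y)$.
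\If{$p_J(y)\le1/M$}
\State \Return $\Lambda_J(y)$. \Comment{inflation step}
\Else
\State $(j,u^*)\gets\Pi_S(Q_Sy/\|Q_Sy\|)$.
\State \Return $\Lambda_j(y-Q_Sy+\|Q_Sy\|u^*)$. \Comment{refill step}
\EndIf
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines these operations. The idea is that $\Lambda_j$, applied on $\mathcal C_j$, supplies exactly a share $1/M$ of the target distribution. Selection uses only part of each share, and the refill step supplies the rest. The refill step changes only the direction of the residuals, and it is reached only when their length is not dominated by outliers. For the example in Section~\ref{sec:three} it is never reached, and the algorithm returns $\sqrt2\,\widehat\mu$. In computation, $\Pi_S$ can be replaced by a random draw from the same distribution, obtained by rejection sampling.

\subsection{Exact inference}\label{sec:exact}

Any procedure for Gaussian LMMs can be applied to \eqref{RLMM} with its usual distribution theory. Take the one-way model $y_{ij}=\mu+b_i+\ep_{ij}$ with $n_i=n>2k$. Choose $1\le\nu\le n-k-2$ and $\Wt=((n-k)^{1/2},0,\ldots,0)^\top\in\RR^{1+\nu}$, so that \eqref{cond} holds. Let $\widehat\mu$ and $\widehat v$ be the sample mean and variance of the $m$ values $\yt_{i1}/(n-k)^{1/2}$, and let $\widehat\sigma^2$ be the mean square of the other $m\nu$ entries. Then, for every $m\ge2$,
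\begin{equation}\label{pivots}
\frac{\widehat\mu-\mu}{(\widehat v/m)^{1/2}}\sim t_{m-1},\qquad
\frac{m\nu\widehat\sigma^2}{\sigma^2}\sim\chi^2_{m\nu},\qquad
\frac{(n-k)\widehat v/\widehat\sigma^2}{1+(n-k)R/\sigma^2}\sim F_{m-1,m\nu}.
\end{equation}
Moreover, $b_i$ given $\yt_i$ is exactly normal, with variance $\{1/R+(n-k)/\sigma^2\}^{-1}$.

For a general design, one may take $\Wt^\top\Wt=(1-\ell)W^\top W$, where $\ell$ is the largest eigenvalue among the $k\times k$ principal submatrices of the hat matrix. This choice gives $G_S\succeq0$. For an intercept and slope at $30$ equally spaced times with $k=1$, it retains a fraction $1-\ell\approx0.87$ of the information about $\alpha$.

\subsection{Hierarchical $\gamma$-divergence for the reduced data}

The reduction passes an outlying random effect through unchanged, so the second level still needs protection. Let $K_i=(\Zt_i^\top\Zt_i)^{-1}$, and let the columns of $L_i$ be an orthonormal basis for the orthogonal complement of the columns of $\Zt_i$. Define
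$$
\widehat e_i(\beta)=L_i^\top(\yt_i-\Xt_i\beta),\qquad \widehat b_i(\beta)=K_i\Zt_i^\top(\yt_i-\Xt_i\beta).
$$
At the true parameter these are independent, with distributions $N(0,\sigma^2I)$ and $N(0,R+\sigma^2K_i)$. With $\Nt=\sum_i(\nt_i-q)$ and $w(x;\Sigma)=\det(\Sigma)^{-\gamma/\{2(1+\gamma)\}}\exp(-\gamma x^\top\Sigma^{-1}x/2)$, put
\begin{equation}\label{RHGD}
\widetilde D_\gamma(\theta)=\frac\Nt\gamma\log\Big(\frac1\Nt\sum_{i,j}w(\widehat e_{ij}(\beta);\sigma^2)\Big)
+\frac m\gamma\log\Big(\frac1m\sum_iw(\widehat b_i(\beta);R+\sigma^2K_i)\Big).
\end{equation}
Like $D_\gamma$, this has one $\gamma$-divergence for each level. Each weight is normalized separately, as in the regression form of \citet{FE2008}, which accommodates covariate-dependent contamination \citep{KF2023}. As $\gamma\to0$, \eqref{RHGD} tends to the marginal log-likelihood of \eqref{RLMM}, up to a constant. Let $\widehat\theta_\gamma$ be a maximizer over the parameter space $\Theta$.

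\section{Robustness and Optimality Properties}\label{sec:theory}

We begin with a single cluster. Put $\xi=2k(n^{2/h}-1)/\kappa^2$, and let $B=3$ if $\xi\le1/2$ and $B=(1+\xi)^k$ otherwise. In particular, $B=3$ whenever $h\ge9k\kappa^{-2}\log n$.

\begin{thm}\label{thm:exist}
Under \eqref{cond}, the map $\Psi$ of Algorithm~\ref{alg} is a stable $k$-resistant Gaussian reduction. More precisely, let $|S|\le k$.
\begin{itemize}
\item[(i)] $\Gamma_S$ depends only on $y_{-S}$, and satisfies (P1) and (P2) for the target design obtained by appending $h$ zero rows to $\Wt$.
\item[(ii)] For all $y$ and $\alpha$, with $e=y-W\alpha$ and $\eta=\|e_{-S}\|$,
$$
\|\Psi(y)-\Wt\alpha\|\le4\sqrt B\,\eta/\kappa,\qquad \|t(y)\|\le\sqrt B\,\eta .
$$
\item[(iii)] If also $|e_j|\ge\Delta>0$ for all $j\in S$, then
$\|\Psi(y)-\Psi_S(y)\|\le45\sqrt k\,B\kappa^{-4}\eta^2/\Delta$.
\end{itemize}
\end{thm}

These bounds are deterministic, so the outlying values may depend on the genuine observations. Part (iii) says that gross errors are in effect deleted, after which the remaining data receive an exact reduction of their own. The next result shows that \eqref{cond} is essentially necessary.

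\begin{thm}\label{thm:nec}
If a $k$-resistant Gaussian reduction exists, then $\kappa>0$, $G_S\succeq0$ for all $|S|=k$, and $\nt\le n-k$. If it is stable, then also $h\ge0$ and $\nt\le n-k-1$.
\end{thm}

The requirement $\kappa>0$ is the classical limit on equivariant breakdown \citep[see][]{DG2005}. For stable reductions, the two theorems settle existence except when $h=0$ and $\rho>0$. They give complete answers in the following cases.

\begin{cor}\label{cor}
\begin{itemize}
\item[(i)] Let $n\ge2d+k+1$ and let $V$ be positive definite. There is a regression and scale equivariant estimator that resists $k$ outliers and is exactly $N(\alpha,\sigma^2V)$ under $y\sim N(W\alpha,\sigma^2I_n)$ if and only if $\kappa>0$ and
$$
V\succeq(W_{-S}^\top W_{-S})^{-1}\qquad\text{for all }|S|=k .
$$
\item[(ii)] For $W=1_n$ and $\Wt=1_\nt$, a $k$-resistant Gaussian reduction exists if and only if $2k<n$ and $\nt\le n-k$.
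\item[(iii)] For $W=1_n$ and $2k<n$, the largest attainable value of $\Wt^\top\Wt$ is $n-k$. A stable reduction with this value exists if and only if $\nt\le n-k-1$.
\end{itemize}
\end{cor}

In a normal sample, then, exact resistance to $k$ outliers costs precisely $k$ observations. Stability costs one further residual degree of freedom, and no further information about the mean.

We now return to the LMM with true parameter $\theta^*$, and allow contamination at both levels. The clusters are independent. In cluster $i$, let $(b_i^0,\ep_i^0)$ follow \eqref{LMM}. Independently of these, draw a set $S_i$ of outlying positions and an indicator $o_i$ of an outlying random effect. We take $\ep_{ij}=\ep_{ij}^0$ for $j\notin S_i$, and $b_i=b_i^0$ if $o_i=0$. The remaining values are arbitrary, subject to $|\ep_{ij}|\ge\Delta$ and $\|b_i\|\ge\Delta$. This covers the two-level mixtures of \citet{SHW2024}, including covariate-dependent probabilities, when the outliers are separated by $\Delta$. Cluster $i$ is reduced by Algorithm~\ref{alg} with $k=k_i$, and we write $\zeta_+=\max_iP(|S_i|>k_i)$.

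\begin{thm}\label{thm:lmm}
\begin{itemize}
\item[(i)] If $|S_i|\le k_i$ and $o_i=0$ for all $i$, then for fixed $m$ the joint distribution of $(\yt_i,b_i)_{i\le m}$ is within $L^1$-Wasserstein distance $O(1/\Delta)$ of that under the Gaussian model \eqref{RLMM}.
\item[(ii)] Under conditions (C1)--(C4) of the Supplementary Material,
$$
E\|\widehat\theta_\gamma-\theta^*\|\le C\,(m^{-1/2}+\Delta^{-1}+\zeta_+),
$$
where $C$ depends only on $\gamma$, $\Theta$ and the constant in those conditions.
\end{itemize}
\end{thm}

By part (i), the intervals from \eqref{pivots} regain their nominal coverage as the outliers move away, even when every cluster contains $k$ of them. For clean data, part (ii) with $\Delta=\infty$ gives root-$m$ consistency for every $\gamma>0$. Under contamination, the latent bias is measured from $\theta^*$ itself, and the proportion of outlying random effects affects only the constant. If errors are independently outlying with probability at most $\zeta_1$ and $k_i=k$, then $\zeta_+=O(\zeta_1^{k+1})$.

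\section{Discussion}\label{sec:dis}

We have shown that resistance to outlying errors is compatible with the exact Gaussian theory of LMMs at fixed cluster sizes, and that its information cost is that of deleting observations. This cost is real. For a location parameter the efficiency is $1-k/n$, whereas merely asymptotic normality is compatible with both maximal breakdown and full efficiency \citep{GY2002}. The reduction is therefore most attractive when $k/n$ is small, or when between-cluster variation dominates.

Several limitations remain. The method needs $n_i\ge d_i+2k_i$, which restricts the number of covariates that vary within clusters. Outliers of moderate size have a bounded effect but do change the distribution, and the constant $B$ is large when there are few spare degrees of freedom. Our notion of resistance rules out explosion, but not implosion, of a scale estimate. The general map is not claimed to be continuous or invariant to reordering the observations, although \eqref{three} is both, and it would be useful to know when such reductions exist. Finally, our results are theoretical, and we have not compared the method numerically with existing ones.

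\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Theorem~\ref{thm:exist}}

\subsection{Preliminaries}

Let $|S|<k$ and $j\notin S$. Since $\kappa>0$, the range of $Q_S$ has dimension $n-|S|-d\ge2$, and that of $Q_{S+j}$ has dimension one less. Hence $v_j$ is well defined and
\begin{equation}\label{S:proj}
Q_S=Q_{S+j}+v_jv_j^\top,\qquad |v_j^\top y|\ge|(Q_Sy)_j| .
\end{equation}
For $|S|\le k$, define the linear map $H_Sx=\Wt\alh_S(x)$. Deleting fewer rows increases $G_S$, so $G_S\succeq0$ and
\begin{equation}\label{S:H}
\|H_Sx\|\le\|W_{-S}\alh_S(x)\|\le\|x\| .
\end{equation}

Next, the density of $F_h$ is proportional to $x^{h-1}(1-x^2)^{-1/2}$, so $F_h(x)/x^h$ increases on $(0,1]$ to the value $1$. Consequently, $F_h(x')=MF_h(x)$ implies $x\le x'\le M^{1/h}x$, and $F_h(x)>1/M$ implies $x>M^{-1/h}$. Put $\lambda=n^{2/h}-1$, so that $\xi=2k\lambda/\kappa^2$. If $p_j\le1/M$, then $a'$ lies between $0$ and $a$, and
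\begin{equation}\label{S:infl}
a^2-a'^2=\|t'\|^2-\|t\|^2,\qquad \|t'\|^2\le(1+\lambda)\|t\|^2 .
\end{equation}
If $p_j>1/M$, then
\begin{equation}\label{S:refill}
a^2\le\lambda\|t\|^2 .
\end{equation}

\subsection{Exactness}

We prove part (i), together with the inequality
\begin{equation}\label{S:norm}
\|\Gamma_S(y)\|\le\|y_{-S}\|,
\end{equation}
by downward induction on $|S|$. Both are immediate for $|S|=k$, because $O_S$ is orthogonal. Whenever they hold for a set $S$, they imply
\begin{equation}\label{S:shift}
\Gamma_S(y+x)=\Gamma_S(y)+(H_Sx,0)\ \text{ if }Q_Sx=0,\qquad \|t_S(y)\|\le\|Q_Sy\| .
\end{equation}
Indeed, $Q_Sx=0$ means that $x_{-S}=W_{-S}\alh_S(x)$, and the first identity gives $t_S(y)=t_S(Q_Sy)$.

Let $|S|<k$, and assume the claims for all sets $S+j$. Neither $J$ nor any $p_j$ changes when $y$ is replaced by $cy+x$ with $c>0$ and $Q_Sx=0$. They are therefore functions of $u$. If $Q_Sy=0$, then $t_{S+J}(y)=0$ and the inflation step applies, so $u$ is defined whenever it is needed.

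Let $y\sim N(0,I_n)$ and fix $j\notin S$. By \eqref{S:proj}, the variables $x=y-Q_Sy$, $a=v_j^\top y$ and $Q_{S+j}y$ are independent. Writing $(g,t)=\Gamma_{S+j}(Q_{S+j}y)$, we obtain from \eqref{S:shift} that
\begin{equation}\label{S:rep}
\Gamma_{S+j}(y)=\big(H_{S+j}(x+av_j)+g,\ t\big),\qquad
\Lambda_j(y)=\big(H_{S+j}(x+a'v_j)+g,\ t'\big).
\end{equation}
The first vector is standard normal by the induction hypothesis, and $H_{S+j}(x+av_j)$ is Gaussian and independent of $(g,t)$. Dividing characteristic functions shows that $g$ and $t$ are independent, with $t\sim N(0,I_h)$. Thus $(a,t)\sim N(0,I_{1+h})$ is independent of $(x,g)$.

The length of $(a,t)$, the sign of $a$, the direction of $t$ and $p_j$ are mutually independent, and $p_j$ is uniform on $[0,1]$. Hence $\omega(\mathcal C_j)=1/M$. Conditionally on $\mathcal C_j$, the variable $Mp_j$ is uniform, so $(a',t')$ is again $N(0,I_{1+h})$ and independent of $(x,g)$. By \eqref{S:rep}, the conditional distribution of $\Lambda_j(y)$ given $\mathcal C_j$ is $N(0,I_{\nt+h})$.

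The sets $\mathcal A_j$ and $\mathcal D$ partition the sphere, and $\sum_j\omega(\mathcal C_j)=1$. This gives $\omega(\mathcal D)=\sum_j\omega(\mathcal C_j\setminus\mathcal A_j)$. The map $\Pi_S$ exists because $\omega$ has no atoms, and an atomless probability measure on a standard Borel space can be mapped to any probability measure on such a space. Now $u$ has distribution $\omega$ and is independent of $(x,\|Q_Sy\|)$. For any bounded Borel function $f$, it follows that
\begin{align*}
Ef(\Gamma_S(y))&=\sum_{j\notin S}E[f(\Lambda_j(y));\,u\in\mathcal A_j]+\sum_{j\notin S}E[f(\Lambda_j(y));\,u\in\mathcal C_j\setminus\mathcal A_j]\\
&=\frac1M\sum_{j\notin S}E[f(\Lambda_j(y))\mid u\in\mathcal C_j],
\end{align*}
where the two sums in the first line come from the inflation and refill steps. This proves (P2).

Each $\Lambda_j$ depends only on $y_{-S}$, and is equivariant because $(a,t)\mapsto(a',t')$ is positively homogeneous. The replacement of $u$ by $u^*$ preserves both properties, so $\Gamma_S$ has them too. To prove \eqref{S:norm}, we may assume that $y$ vanishes on $S$. With $y'=y+(a'-a)v_j$ we have $t_{S+j}(y')=t$, and so
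$$
\|\Lambda_j(y)\|^2=\|\Gamma_{S+j}(y')\|^2-\|t\|^2+\|t'\|^2\le\|y'\|^2+a^2-a'^2=\|y\|^2 .
$$
Replacing $u$ by $u^*$ does not change $\|y\|$. The convention for $\omega(\mathcal D)=0$ is covered by \eqref{S:H}. This completes the induction.

\subsection{Resistance}

Fix $y$. Let $T$ and $r=y-W\alh_T(y)$ be the set and residuals selected at $S=\emptyset$. The same $T$ is selected at every proper subset of $T$. The recursion on $y$ therefore follows a chain $\emptyset=T_0\subset T_1\subset\cdots\subset T_k=T$, with $T_{l+1}=T_l+J_l$. Let $v^{(l)}$, $a_l$ and $a_l'$ be the quantities associated with $J_l$ at step $l$. Let $z_l$ agree with $r$ on $T\setminus T_l$ and vanish elsewhere, and put
$$
s_l=\|Q_{T_l}y\|,\qquad \delta_l=\|Q_{T_l}z_l\|,\qquad \tau_l=\|t_{T_l}(y)\|\le s_l .
$$
We first show that, for $l<k$,
\begin{equation}\label{S:select}
s_l^2=s_k^2+\delta_l^2,\qquad \delta_l\ge\kappa\|z_l\|,\qquad \min\{|a_l|,|r_{J_l}|\}\ge\kappa\delta_l/\sqrt{2k}.
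\end{equation}
Outside $T_l$ we have $r=Q_Ty+z_l$. Thus $Q_{T_l}y=Q_Ty+Q_{T_l}z_l$, and the two terms are orthogonal, which gives the first claim. For every $\alpha$, the rows in $T\setminus T_l$ contribute at most a fraction $1-\kappa^2$ of $\|W_{-T_l}\alpha\|^2$. The projection of $z_l$ onto the columns of $W_{-T_l}$ therefore has squared length at most $(1-\kappa^2)\|z_l\|^2$, which gives the second claim. For the third, let $c_l$ be the maximum attained in the selection of $J_l$. The vectors $Q_{T_l}y$ and $Q_{T_l}z_l$ agree on $T$, so
$$
\delta_l^2=\sum_{j\in T\setminus T_l}r_j(Q_{T_l}z_l)_j
\le c_l\sum_{j\in T\setminus T_l}\max\{|r_j|,|(Q_{T_l}z_l)_j|\}
\le c_l\sqrt{k(\|z_l\|^2+\delta_l^2)}\le c_l\sqrt{2k}\,\delta_l/\kappa .
$$
Together with \eqref{S:proj}, this proves \eqref{S:select}.

Next we claim that
\begin{equation}\label{S:B}
\tau_l^2\le Bs_k^2\ \text{ for all }l,\qquad s_l^2\le Bs_k^2\ \text{ if step $l$ is a refill step.}
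\end{equation}
At an inflation step, $\tau_l^2\le(1+\lambda)\tau_{l+1}^2$ by \eqref{S:infl}. At a refill step, \eqref{S:refill} and \eqref{S:select} give
$$
\tau_l^2\le s_l^2\le s_k^2+2ka_l^2/\kappa^2\le s_k^2+\xi\tau_{l+1}^2 .
$$
Since $\lambda\le\xi$ and $\tau_k\le s_k$, induction gives \eqref{S:B} with $(1+\xi)^{k-l}$ in place of $B$. If $\xi\le1/2$, then $\tau_{l+1}\le s_l$ yields $s_l^2\le2s_k^2$ at every refill step. In that case $k\lambda\le1/4$, so $\tau_l^2\le2(1+\lambda)^ks_k^2\le3s_k^2$ for all $l$. This proves \eqref{S:B}.

Suppose that steps $0,\ldots,l-1$ are all inflation steps. For $i<l$, the vector $v^{(i)}$ is fitted exactly outside $T_{i+1}$, so $H_{T_{i+1}}v^{(i)}=H_{T_l}v^{(i)}$. By \eqref{S:shift},
$$
\Psi(y)-\Psi_{T_l}(y)=H_{T_l}\sum_{i<l}(a_i'-a_i)v^{(i)} .
$$
The $v^{(i)}$ are orthonormal by \eqref{S:proj}. Using \eqref{S:H}, \eqref{S:infl} and \eqref{S:B}, we obtain
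\begin{equation}\label{S:tele}
\|\Psi(y)-\Psi_{T_l}(y)\|^2\le\sum_{i<l}(a_i-a_i')^2\le\sum_{i<l}(a_i^2-a_i'^2)=\tau_0^2-\tau_l^2\le Bs_k^2 .
\end{equation}

Now let $S$, $\alpha$, $e$ and $\eta$ be as in part (ii). The choice of $T$ gives $s_k\le\eta$, so the bound on $t(y)$ follows from \eqref{S:B}. Outside $S\cup T$, the vector $e-r=W(\alh_T-\alpha)$ has length at most $2\eta$. Hence
\begin{equation}\label{S:lts}
\|\Wt(\alh_T-\alpha)\|\le\|e-r\|\le2\eta/\kappa .
\end{equation}
Let $l$ be the smallest index of a refill step, or $l=k$ if there is none. By equivariance, \eqref{S:norm}, \eqref{S:select} and \eqref{S:B},
$$
\|\Psi_{T_l}(y)-\Wt\alh_T\|\le\|r_{-T_l}\|=(s_k^2+\|z_l\|^2)^{1/2}\le s_l/\kappa\le\sqrt B\,\eta/\kappa .
$$
Combining this with \eqref{S:tele} and \eqref{S:lts} proves part (ii), and hence (P3).

\subsection{Stability}

Suppose first that $\Delta\le9\sqrt{kB}\,\kappa^{-3}\eta$. Part (ii) and \eqref{S:norm} give $\|\Psi(y)-\Psi_S(y)\|\le5\sqrt B\,\eta/\kappa$, which implies part (iii).

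Suppose instead that $\Delta>9\sqrt{kB}\,\kappa^{-3}\eta$. By \eqref{S:lts}, $|r_j|\le3\eta/\kappa$ for $j\notin S$, while $|r_j|\ge\Delta/2>s_k$ for $j\in S$. The latter forces $S\subseteq T$. If $T_l$ is a proper subset of $S$, then $\|z_l\|\ge\Delta/2$, and \eqref{S:select} gives
$$
s_l\ge\kappa\Delta/2>\sqrt B\,s_k,\qquad \min\{|a_l|,|r_{J_l}|\}\ge\kappa^2\Delta/\sqrt{8k}>3\eta/\kappa .
$$
By \eqref{S:B}, the first inequality shows that step $l$ is an inflation step. The second shows that $J_l\in S$. By induction, $T_{|S|}=S$ and all earlier steps are inflation steps. Since $|a_l||a_l-a_l'|\le a_l^2-a_l'^2$, it follows from \eqref{S:tele} that
$$
\|\Psi(y)-\Psi_S(y)\|\le\sum_{l<|S|}\frac{a_l^2-a_l'^2}{|a_l|}\le\frac{\sqrt{8k}\,B\eta^2}{\kappa^2\Delta}.
$$
This proves part (iii). Property (P4) follows from parts (i) and (iii). \qed

\section{Proofs of Theorem~\ref{thm:nec} and Corollary~\ref{cor}}

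We use the following result of \citet{HT1974}. Let $A_1$ and $A_2$ have $n_1$ and $n_2$ rows and the same number of columns. If one Markov kernel carries $N(A_1\alpha,\sigma^2I_{n_1})$ to $N(A_2\alpha,\sigma^2I_{n_2})$ for all $\alpha$ and $\sigma>0$, then $A_1^\top A_1-A_2^\top A_2$ is positive semidefinite and has rank at most $n_1-n_2$.

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
If $\kappa=0$, then $W\alpha=x-x'$ for some $\alpha\ne0$ and vectors $x,x'$ with at most $k$ nonzero entries each. By (P1), $\Psi(cx)-\Psi(cx')=c\Wt\alpha$ is unbounded in $c$. This contradicts (P3) at $y=0$.

Put $f=n-k$ and let $\ep\sim N(0,I_n)$. For $|S|=k$, write $\Psi(x,a)$ for the value of $\Psi$ when $y_{-S}=x$ and the entries in $S$ equal $a$. The function $x\mapsto\sup_a\|\Psi(x,a)\|$ is finite by (P3). It is Lebesgue measurable, because its strict upper level sets are projections of Borel sets. It is therefore bounded by some $L>0$ on a compact set $\mathcal E\subset\RR^f$ of positive measure. By (P1), $y_{-S}\in W_{-S}\alpha+c\mathcal E$ implies $\|\Psi(y)-\Wt\alpha\|\le cL$. Hence
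$$
P(\ep_{-S}\in W_{-S}\alpha+c\mathcal E)\le P(\|\Psi(\ep)-\Wt\alpha\|\le cL),
$$
where $\Psi(\ep)$ is standard normal. For $\alpha=0$ and $c\to0$, the two sides have exact orders $c^f$ and $c^\nt$, so $\nt\le f$. Next take $c=1$, replace $\alpha$ by $s\alpha$, and let $s\to\infty$. The logarithms of the two sides are $-s^2\|W_{-S}\alpha\|^2/2+O(s)$ and $-s^2\|\Wt\alpha\|^2/2+O(s)$, so $G_S\succeq0$.

Now assume (P4), and let $x\sim N(0,I_f)$. The pairs $(x,\Psi(x,l1_k))$, $l=1,2,\ldots$, are tight, so a subsequence converges in distribution to some $(x,z)$. Along it,
$$
E\{g(x)\psi(\Psi(x,l1_k))\}\to E\{g(x)\psi(z)\}
$$
for bounded continuous $g$ and $\psi$. By approximation in $L^1$, the same holds for every integrable $g$. Take $g$ to be the density of $N(W_{-S}\alpha,\sigma^2I_f)$ relative to $N(0,I_f)$. By (P1) and (P4), the limit is the integral of $\psi$ under $N(\Wt\alpha,\sigma^2I_\nt)$. The conditional distribution of $z$ given $x$ is thus a kernel of the kind described above. It follows that ${\rm rank}(G_S)\le f-\nt$ for every $S$, that is, $h\ge0$.

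Finally, suppose that $\nt=f$. Let $\chi$ be the length of a standard normal vector in $\RR^f$, and let $c_f=\lim_{c\to0}c^{-f}P(\chi\le c)\in(0,\infty)$. Fix $A,L>0$, and for $|S|=k$ define
$$
\mathcal F_S=\{\|\ep_{-S}\|\le cL,\ \|\Psi(\ep)\|\le c\}.
$$
On the ball of radius $L$, the density of $\ep_{-S}/c$ is at least $(cA)^fe^{-c^2L^2/2}$ times that of $A\ep_{-S}$. By (P1),
$$
P(\mathcal F_S)\ge(cA)^fe^{-c^2L^2/2}\,P\big(\|A\ep_{-S}\|\le L,\ \|\Psi(A\ep_{-S},\ep_S/c)\|\le1\big),
$$
where $\ep_S$ denotes the entries in $S$. Applying (P1) and (P4) conditionally on $\ep_S$ shows that $\Psi(A\ep_{-S},\ep_S/c)\to N(0,A^2I_f)$ as $c\to0$. For $S\ne S'$, the event $\mathcal F_S\cap\mathcal F_{S'}$ bounds at least $f+1$ entries of $\ep$ by $cL$, and so has probability $O(c^{f+1})$. The union of the $\mathcal F_S$ has probability at most $P(\chi\le c)$ by (P2). Dividing by $c^f$ and letting $c\to0$ gives
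$$
c_f\ge\binom nkA^f\{P(A\chi\le1)-P(A\chi>L)\}.
$$
Letting $L\to\infty$ and then $A\to\infty$ yields $c_f\ge\binom nkc_f$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (i), the estimators in question are exactly the maps $V^{1/2}\Psi$, where $\Psi$ is a reduction with $\Wt=V^{-1/2}$. With this identification, all the necessity claims follow from Theorem~\ref{thm:nec}. For sufficiency in (i), we have $h\ge n-k-2d\ge1$, so Theorem~\ref{thm:exist} applies. In (iii), $\Wt^\top\Wt=n-k$ gives $G_S=0$ and $h=n-k-\nt$, so it applies again. For (ii), use Theorem~\ref{thm:exist} with the scalar target design $(n-k)^{1/2}$, for which $h=n-k-1\ge1$. The pair $(\Psi,t)$ is then a $k$-resistant reduction with target design $((n-k)^{1/2},0,\ldots,0)^\top\in\RR^{n-k}$. Rotate this vector to $1_{n-k}$ and keep the first $\nt$ entries.
\end{proof}

\section{Regularity Conditions and Proof of Theorem~\ref{thm:lmm}}

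For part (ii), we assume the following for some constant $C_0$.
\begin{itemize}
\item[(C1)] Every cluster satisfies \eqref{cond}, with $n_i\le C_0$, $\kappa_i\ge1/C_0$ and $\nt_i>q$.
\item[(C2)] $\|\Xt_i\|\le C_0$, and the eigenvalues of each $\Zt_i^\top\Zt_i$ and of $m^{-1}\sum_i\Xt_i^\top\Xt_i$ lie in $[1/C_0,C_0]$.
\item[(C3)] $\zeta_{2i}=P(o_i=1)\le1-1/C_0$ for all $i$.
\item[(C4)] $\Theta$ is compact and convex, contains $\theta^*$, and has $\sigma^2>0$ and $R\succeq0$ throughout.
\end{itemize}

\begin{proof}
Let $\Psi_{i,S}$ denote the map $\Psi_S$ for cluster $i$. Define $\ept_i^{\,0}=\Psi_{i,S_i}(\ep_i^0)$ if $|S_i|\le k_i$, and $\ept_i^{\,0}=\Psi_i(\ep_i^0)$ otherwise. By Theorem~\ref{thm:exist}(i), $\ept_i^{\,0}$ is $N(0,\sigma^{*2}I)$ and independent of $(S_i,o_i,b_i^0)$. By (P1), $\yt_i=\Xt_i\beta^*+\Zt_ib_i+\ept_i$ with $\ept_i=\Psi_i(\ep_i)$. Theorem~\ref{thm:exist}(iii) gives
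\begin{equation}\label{S:couple}
\|\ept_i-\ept_i^{\,0}\|\le C\|\ep_i^0\|^2/\Delta\qquad\text{when }|S_i|\le k_i .
\end{equation}
Taking expectations proves part (i).

For part (ii), let $c$ and $C$ denote positive constants depending only on $\gamma$, $\Theta$ and $C_0$. Let $A_1(\theta)$ and $A_2(\theta)$ be the two averages inside the logarithms in \eqref{RHGD}. If $x\sim N(\mu,\Sigma^*)$ and $\lambda_l$ are the eigenvalues of $\Sigma^{-1}\Sigma^*$, a Gaussian integral shows that $Ew(x;\Sigma)$ equals
$$
g(\mu,\Sigma;\Sigma^*)=\det(\Sigma^*)^{-\frac{\gamma}{2(1+\gamma)}}\prod_l\Big(\frac{\lambda_l^{\gamma/(1+\gamma)}}{1+\gamma\lambda_l}\Big)^{1/2}
\exp\Big\{-\frac\gamma2\mu^\top(\Sigma+\gamma\Sigma^*)^{-1}\mu\Big\}.
$$
With $\mu_i=\Xt_i(\beta^*-\beta)$, define
\begin{align*}
\bar A_1(\theta)&=\frac1\Nt\sum_{i,j}g\big((L_i^\top\mu_i)_j,\sigma^2;\sigma^{*2}\big),\\
\bar A_2(\theta)&=\frac1m\sum_i(1-\zeta_{2i})\,g\big(K_i\Zt_i^\top\mu_i,R+\sigma^2K_i;R^*+\sigma^{*2}K_i\big),
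\end{align*}
and $\bar D=\gamma^{-1}\{(\Nt/m)\log\bar A_1+\log\bar A_2\}$. Both $\bar A_1$ and $\bar A_2$ take values in $[c,C]$ and have bounded gradients, and $1\le\Nt/m\le C_0$.

The logarithm of $\lambda^{\gamma/(1+\gamma)}/(1+\gamma\lambda)$ has a strictly negative second derivative in $\log\lambda$, and is maximized at $\lambda=1$. On the compact range of arguments concerned, it follows that
$$
g(0,\Sigma^*;\Sigma^*)-g(\mu,\Sigma;\Sigma^*)\ge c(\|\mu\|^2+\|\Sigma-\Sigma^*\|^2).
$$
By (C2), $\|L_i^\top\mu_i\|^2+\|K_i\Zt_i^\top\mu_i\|^2\ge c\|\mu_i\|^2$. Therefore
\begin{align}
\bar D(\theta^*)-\bar D(\theta)&\ge c\Big[(\sigma^2-\sigma^{*2})^2+\frac1m\sum_i\big\{\|\mu_i\|^2+\|R-R^*+(\sigma^2-\sigma^{*2})K_i\|^2\big\}\Big]\notag\\
&\ge c\|\theta-\theta^*\|^2 .\label{S:quad}
\end{align}

Next let $U=\sum_{l=1}^2\sup_\Theta(|A_l-\bar A_l|+\|\nabla A_l-\nabla\bar A_l\|)$. We claim that
\begin{equation}\label{S:U}
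EU\le C(m^{-1/2}+\Delta^{-1}+\zeta_+).
\end{equation}
For $\Sigma$ in a compact set of positive definite matrices, $w(x;\Sigma)$ and its derivatives of order at most two in $(x,\Sigma)$ are bounded by $C/(1+\|x\|)$. The contributions of the clusters to $A_l$ and $\nabla A_l$ are thus independent, uniformly bounded and uniformly Lipschitz in $\theta$. Symmetrization and Dudley's entropy bound \citep[Sections 2.2 and 2.3]{VW1996} show that the expected uniform deviations of $A_l$ and $\nabla A_l$ from their means are at most $Cm^{-1/2}$.

It remains to compare these means with $\bar A_l$ and $\nabla\bar A_l$. Replacing $\ept_i$ by $\ept_i^{\,0}$ changes each weight and its gradient by at most $C\min(1,\|\ept_i-\ept_i^{\,0}\|)$. By \eqref{S:couple}, this has expectation at most $C(\Delta^{-1}+\zeta_+)$. After the replacement, $A_1$ has mean exactly $\bar A_1$, since $\widehat e_i$ does not involve $b_i$. Likewise, the terms of $A_2$ with $o_i=0$ contribute exactly $\bar A_2$ to its mean. If $o_i=1$, then $\|b_i\|\ge\Delta$ and $\|\widehat b_i-b_i\|\le C(1+\|\ept_i^{\,0}\|)$. The corresponding weight and its gradient are then at most
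$$
\frac{C}{1+\|\widehat b_i\|}\le\frac{C(1+\|\widehat b_i-b_i\|)}{1+\|b_i\|}\le\frac{C(1+\|\ept_i^{\,0}\|)}{\Delta},
$$
which has expectation at most $C/\Delta$. This proves \eqref{S:U}.

If $U$ is smaller than half the common lower bound of $\bar A_1$ and $\bar A_2$, then the gradient of $m^{-1}\widetilde D_\gamma-\bar D$ is bounded by $CU$ on $\Theta$. Since $\widetilde D_\gamma(\widehat\theta_\gamma)\ge\widetilde D_\gamma(\theta^*)$ and $\Theta$ is convex, \eqref{S:quad} gives
$$
c\|\widehat\theta_\gamma-\theta^*\|^2\le\bar D(\theta^*)-\bar D(\widehat\theta_\gamma)\le CU\|\widehat\theta_\gamma-\theta^*\| .
$$
Hence $\|\widehat\theta_\gamma-\theta^*\|\le CU$. For larger $U$, the same inequality holds because $\Theta$ is bounded. Taking expectations and using \eqref{S:U} completes the proof.
\end{proof}

\end{document}
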